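# Parity and Multistability in Self-Attention Dynamics with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the value matrices of a deep transformer are drawn independently at each layer, the tokens follow a diffusion on a product of spheres. For two tokens this diffusion is known to have a phase transition, beyond which antipodal configurations become attracting. For more tokens the transition has only been studied numerically. In this paper we determine it for every number of tokens $n$, dimension $d$ and inverse temperature $\beta$. Almost surely the tokens converge to consensus or to two antipodal groups of equal size. Starting from uniformly distributed tokens, the second outcome has positive probability iff $n$ is even and $\cosh 2\beta>d-2$. We also treat the standard initialization, in which queries and keys are Gaussian as well. There, apart from a discrete set of values of $\beta$, the condition becomes $n$ even and $d\le3$.

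## 1 Introduction

A transformer [1] processes a set of vectors, called tokens, through a long sequence of self-attention layers. As the depth grows the tokens tend to become equal, a phenomenon known as rank collapse [2]. It can be studied by treating depth as time and the normalized tokens as agents on a sphere [3]. Collapse then corresponds to consensus.

For weights that are the same in all layers, Altafini [4] has shown that these dynamics are a multiagent version of the Oja flow [5], and that consensus need not be their only attractor. The tokens can also settle into a *bipartite consensus*, i.e., two antipodal groups aligned with an eigenvector of the value matrix. At such a point each group obeys an Oja flow with its own gain, and the linearization splits into modes inside the groups and modes between them.

At initialization, however, the weights are independent across layers. Fedorov, Sander, Elie, Marion and Laurière [6] proved that random value matrices lead, at infinite depth, to a stochastic differential equation with common noise. For two tokens and $Q^TK=I$ they found that the antipodal configuration becomes attracting beyond $\cosh2\beta=d-2$. For $n\ge3$ they report antipodal clusters in simulations. Limits in which all the weights are resampled are studied in [7]. In [8] the local stability of consensus is related to a transverse Lyapunov exponent, and antipodal configurations are identified as an obstacle to a global result. To our knowledge, the limit of $n\ge3$ tokens in the model of [6] has not been determined.

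We solve this problem by carrying the Oja description of [4] over to random weights. A random value matrix has no fixed eigenvector, so the axis of a bipartite consensus keeps moving. The two groups remain antipodal only if their Oja gains agree, which forces them to have the same size. (The invariance of balanced splits appears, for a deterministic model, in [9].) We prove that an odd number of tokens always collapses, at every temperature and from every initial condition. For an even number, the two classes of modes of [4] give two explicit exponents, and these decide the outcome. The same exponents show that, with Gaussian queries and keys, balanced splits attract only for $d\le3$.

The probabilistic tools are classical: small powers of a distance as Lyapunov functions [10, 11], Bony's maximum principle [12], occupation measures as in stochastic persistence [13], and random stable manifolds [14, 15].

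**Notation.** $|\cdot|$ is the Euclidean norm and $e_1$ the first coordinate vector. The constants $C$, and those in $O(\cdot)$, may depend on the parameters of the model but not on the state.

## 2 Model formulation

Let $n,d\ge2$ and $x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$. Given the score matrix $B=\beta Q^TK$, the attention output of token $i$ is

$$m_i=m(B^Tx_i),\qquad m(q)=\frac{\sum_j e^{\langle q,x_j\rangle}x_j}{\sum_j e^{\langle q,x_j\rangle}}.$$

The Jacobian $\nabla m(q)$ is the covariance matrix of the tokens under the softmax weights.

In a network of depth $L$, a layer replaces $x_i$ by the normalization of $x_i+L^{-1/2}Vm_i$, where $V$ is a fresh standard Gaussian matrix. We study the corresponding Itô equation

$$dx_i=P_i\,dM_i-\tfrac{d-1}{2}G_{ii}\,x_i\,dt,\qquad dM_i\,dM_j^T=G_{ij}\,I\,dt,\tag{1}$$

whose terms have the following meaning:

- $P_i=I-x_ix_i^T$ and the drift come from the normalization.
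- $G_{ij}(x)=\mathbb E_B\langle m_i,m_j\rangle$, where $\mathbb E_B$ averages over the score matrix of a layer.
- The martingale $M_i$ is the limit of the accumulated terms $L^{-1/2}Vm_i$.

**Assumption 1.** $\beta>0$, and one of the following holds:

- **(I)** $B=\beta I$;
- **(G)** $Q,K\in\mathbb R^{p\times d}$ are independent standard Gaussian matrices, redrawn at each layer.

Case (I) is the model of [6], with $dM_i=dW\,m_i$ for a $d\times d$ Brownian matrix $W$. In general we take $dM_i=\sum_\alpha dW_\alpha\,\mathbb E_B[\psi_\alpha m_i]$, where the $W_\alpha$ are independent copies of $W$ and $(\psi_\alpha)$ is an orthonormal basis of the square integrable functions of $B$. Since $B$ has all moments, (1) generates a stochastic flow of smooth diffeomorphisms [16, Ch. 4]. The law of $B$ is invariant under orthogonal conjugation, so $G_{ij}$ is unchanged by a common rotation of the tokens.

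For a smooth $g$, we write $\mathcal Lg$ for the drift of $g(x(t))$ and $\Gamma(g)$ for the rate of its quadratic variation. For $g>0$,

$$\mathcal Lg^\theta=\theta g^\theta\big(\mathcal L\log g+\tfrac\theta2\Gamma(\log g)\big).\tag{2}$$

A closed set $Z$ is *invariant* if solutions starting in $Z$ stay there almost surely (a.s.). It is *asymptotically stable in probability* if, for every neighborhood of $Z$, the probability of staying in that neighborhood and converging to $Z$ tends to 1 as $x(0)\to Z$. Convergence to a set means that the distance from it tends to 0.

## 3 Pairs of tokens and the stochastic Oja flow

Most of our computations reduce to one identity. Fix $i\ne j$ and $s=\pm1$, and let

$$c=s\langle x_i,x_j\rangle,\quad D=|x_i-sx_j|^2,\quad H=\tfrac12(G_{ii}+G_{jj}),\quad \rho=\frac{\mathbb E_B|m_i-sm_j|^2}{D}.$$

**Lemma 1.** *We have $\Gamma(c)\ge2(1-c^2)(1-|c|)H$ and, where $D>0$,*

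$$\mathcal L\log D=(d-2-c)\rho-(d-1)H,\qquad \Gamma(\log D)=2(1+c)(H+c\rho).\tag{3}$$

**Proof.** Replacing $(x_j,M_j)$ by $(sx_j,sM_j)$, we can take $s=1$. Since $\operatorname{tr}(P_iP_j)=d-2+c^2$ and $\langle P_ix_j,P_jx_i\rangle=-c(1-c^2)$, Itô's formula gives

$$\mathcal Lc=(d-2+c^2)G_{ij}-(d-1)cH,\qquad\Gamma(c)=2(1-c^2)(H-cG_{ij}).$$

The inequality follows from $|G_{ij}|\le H$. Substituting $G_{ij}=H-(1-c)\rho$,

$$\mathcal Lc=(1-c)\big[(d-2-c)H-(d-2+c^2)\rho\big],\qquad \Gamma(c)=2(1-c)^2(1+c)(H+c\rho).$$

Now apply Itô's formula to $\log D=\log 2(1-c)$. ∎

For $s=1$ we have $\rho\le\mathbb E_B\|B\|^2$, so both quantities in (3) are bounded. In particular, distinct tokens never meet.

**Remark 1.** If $m_i=x_i$, then (1) consists of $n$ copies of the Oja flow $\dot x=(I-xx^T)Vx$, driven by a white noise $V$. Here $\rho=H=1$, and (3) gives $\mathcal L\log(1-c^2)=-2$. Any two tokens become parallel or antiparallel, as in [17], with no constraint on the sizes of the two groups. The constraint found below is due to attention.

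## 4 Self-attention with random value matrices

All lemmas of this section hold in both cases of Assumption 1.

### 4.1 Invariant configurations

Let $\mathcal C=\{x_1=\dots=x_n\}$ be the consensus set. For a nonconstant $\sigma\in\{\pm1\}^n$ let

$$\mathcal B_\sigma=\{(\sigma_1u,\dots,\sigma_nu):u\in\mathbb S^{d-1}\}$$

be the associated set of bipartite consensus states. Call $\sigma$ *balanced* if its two groups have the same size.

**Lemma 2.** *If $Z$ is closed and invariant, and the restriction to $Z$ of a smooth $g$ has a local maximum at $x$, then $\Gamma(g)(x)=0$.*

**Proof.** Otherwise, starting from $x$, the process $g(x(t))-g(x)$ is a Brownian motion run at a positive rate, plus $O(t)$. By the law of the iterated logarithm it is positive at arbitrarily small times. ∎

**Lemma 3.** *The sets $\{x_i=x_j\}$ are invariant. If $\sigma$ is balanced, $\mathcal B_\sigma$ is invariant. Otherwise $\mathcal B_\sigma$ has no nonempty closed invariant subset.*

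**Proof.** Permutations of the tokens and the map $x\mapsto-x$ send solutions to solutions with the same noise. By pathwise uniqueness, the fixed set of any composition of these maps is invariant. The sets in the first two claims are intersections of such fixed sets.

Suppose now that $n_1$ tokens are at $u$ and $n_2$ at $-u$. Let $b=u^TBu$ and $\eta=\frac12\log(n_1/n_2)$. For $i$ in group $\ell$ we have $m_i=\delta_\ell x_i$, where

$$\delta_1=\tanh(b+\eta),\qquad\delta_2=\tanh(b-\eta)\tag{4}$$

are the Oja gains of [4]. Take $i,j$ in different groups and a unit vector $v\perp u$. The function $g=\langle x_i+x_j,v\rangle$ vanishes on $\mathcal B_\sigma$, while at the given point $\Gamma(g)=\mathbb E_B(\delta_1-\delta_2)^2$. This is positive if $n_1\neq n_2$, and Lemma 2 applies. ∎

**Lemma 4.** *Let $Z$ be nonempty, closed and invariant.*

1. *If $x_i\ne-x_j$ at some point of $Z$, then $x_i=x_j$ at some point of $Z$.*
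2. *$Z$ meets $\mathcal C$ or a balanced $\mathcal B_\sigma$.*

**Proof.** First, $H>0$ whenever $x_i\neq x_j$. In case (I), $\langle m_i-m_j,x_i-x_j\rangle$ is $\beta$ times an average of variances of $k\mapsto\langle x_k,x_i-x_j\rangle$ under positive weights. This function differs at $k=i$ and $k=j$, so $m_i\ne m_j$. In case (G), $B^Tx_i$ has full support and $m(tx_i)\to x_i$ as $t\to\infty$, so $G_{ii}>0$.

Maximize $\langle x_i,x_j\rangle$ over $Z$. By Lemmas 1 and 2 the maximum is $\pm1$, which proves item 1.

For item 2, take a point of $Z$ with the fewest distinct tokens, and intersect $Z$ with all the equalities $x_i=x_j$ that hold at this point. The resulting set is closed and invariant. By item 1 and minimality, any two of its clusters are antipodal throughout the set. Hence there are at most two clusters, and if there are two they have equal size by Lemma 3. ∎

### 4.2 Stability analysis

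The next theorem gives the phase diagram of the model of [6].

**Theorem 1.** *Consider (1) in case (I).*

1. *From every initial condition, $x(t)$ converges a.s. to $\mathcal C$ or to a balanced $\mathcal B_\sigma$. In particular, if $n$ is odd it converges a.s. to $\mathcal C$.*
2. *$\mathcal C$ is asymptotically stable in probability. If $n$ is even and $\cosh2\beta>d-2$, so is each of the $\frac12\binom n{n/2}$ balanced sets $\mathcal B_\sigma$.*
3. *If $n$ is even and $\cosh2\beta\le d-2$, then from almost every initial condition $x(t)$ converges a.s. to $\mathcal C$.*

The proof is divided into five lemmas. Define

$$a=\mathbb E_B\tanh^2B_{11},\qquad\kappa=\mathbb E_B\big[B_{21}^2\operatorname{sech}^4B_{11}\big],$$

$$\chi_{\rm in}=(d-3)\kappa-(d-1)a,\qquad\chi_{\rm out}=\chi_{\rm in}+d-3.\tag{5}$$

These two exponents take the place of the third and second classes of eigenvalues in [4, Lemma 10]. Notice that $\chi_{\rm out}<0$ implies $\chi_{\rm in}<0$, because $\chi_{\rm in}<0$ whenever $d\le3$.

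Given a balanced $\sigma$, label the tokens so that $1$ and $n$ are in different groups, and let

$$w=\max_{\sigma_i=\sigma_j}|x_i-x_j|,\qquad z=x_1+x_n,\qquad r=w+|z|.$$

Then $r$ is comparable to the distance from $\mathcal B_\sigma$.

**Lemma 5.** *Near $\mathcal C$, $\mathcal L\log|x_i-x_j|^2=-(d-1)+O(\operatorname{dist}(x,\mathcal C))$. Near a balanced $\mathcal B_\sigma$:*

1. *$\mathcal L\log|x_i-x_j|^2=\chi_{\rm in}+O(r)$ if $\sigma_i=\sigma_j$;*
2. *$\mathbb E_B|m_1+m_n|^2=O(r^2)$;*
3. *if $w\le|z|$, then $\mathcal L\log|z|^2=\chi_{\rm out}$ and $\Gamma(\log|z|^2)=4(1+\kappa+a)$, both up to $O(|z|+w/|z|)$.*

**Proof.** We evaluate $H$ and $\rho$ in (3). For fixed $B$ all error terms grow at most polynomially in $\|B\|$, so they can be averaged.

Near $\mathcal C$, both $m_i-x_i$ and $\nabla m$ are $O(\operatorname{dist}(x,\mathcal C))$. This gives the first claim.

At the point of $\mathcal B_\sigma$ with axis $u$ we have $m(q)=\tanh\langle q,u\rangle\,u$ and $\nabla m(q)=\operatorname{sech}^2\langle q,u\rangle\,uu^T$. Take $u=x_1$. Then $H=a+O(r)$ and, for $\sigma_i=\sigma_j$,

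$$m_i-m_j=\operatorname{sech}^2(u^TBu)\,\big[(x_i-x_j)^TBu\big]\,u+O(r|x_i-x_j|).$$

The vector $x_i-x_j$ makes an angle $O(r)$ with $u^\perp$. By conjugation invariance, $\rho=\kappa+O(r)$, which proves item 1.

For the pair $(1,n)$ suppose first that $w=0$, and let $v=(x_1-x_n)/2$. Then $v\perp z$, $|v|=1-O(|z|^2)$ and $m(q)=z/2+\tanh\langle q,v\rangle\,v$. Therefore

$$m_1+m_n=z+\operatorname{sech}^2(v^TBv)\,(z^TBv)\,v+O(|z|^2).$$

For $w>0$ the left side changes by $O(w)$. Hence

$$\big(\mathbb E_B|m_1+m_n|^2\big)^{1/2}=\sqrt{1+\kappa}\,|z|+O(|z|^2+w).$$

This proves item 2 and, by (3) with $s=-1$, item 3. ∎

Let $Y=\sum_{\sigma_i=\sigma_j}|x_i-x_j|^{2\theta}$. If $\chi_{\rm in}<0$, then by (2) and Lemma 5, for every small $\theta>0$ there is $\gamma>0$ such that

$$\mathcal LY\le-\gamma Y\quad\text{near }\mathcal B_\sigma.\tag{6}$$

**Lemma 6.** *$\mathcal C$ is asymptotically stable in probability. If $\chi_{\rm out}<0$, so is every balanced $\mathcal B_\sigma$.*

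**Proof.** It suffices to find a function $\Psi$, comparable to a positive power of the distance from the set, with $\mathcal L\Psi\le-\gamma'\Psi$ nearby for some $\gamma'>0$. Indeed $e^{\gamma't}\Psi$, stopped on leaving the neighborhood, is then a nonnegative supermartingale, and the maximal inequality gives the claim. For $\mathcal C$, take $\Psi=\sum_{i,j}|x_i-x_j|^{2\theta}$ with $\theta$ small.

For $\mathcal B_\sigma$, let $S=|z|^2+\sum_{\sigma_i=\sigma_j}|x_i-x_j|^2$. By (3) and item 2 of Lemma 5, $\mathcal L\log S$ and $\Gamma(\log S)$ are bounded. The sum in $S$ has drift $O(w^2)$ and quadratic variation rate $O(w^4)$, so

$$\mathcal L\log S=\chi_{\rm out}+O(|z|+w/|z|)\quad\text{when }w\le|z|.$$

Choose $\theta,\gamma$ so that (6) holds and $\mathcal LS^\theta\le-\gamma S^\theta$ wherever $r$ and $w/|z|$ are below a small constant. Where $w/|z|$ exceeds that constant, $S^\theta\le CY$. Hence $\mathcal LS^\theta\le-\gamma S^\theta+CY$ near $\mathcal B_\sigma$. The function $\Psi=S^\theta+(2C/\gamma)Y$ then works with $\gamma'=\gamma/2$. ∎

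To pass from local to global statements, for an open set $U$ let $\pi_U(x)$ be the probability of ever entering $U$ from $x$, and let $\mathcal N_U=\{\pi_U=0\}$.

**Lemma 7.** *$\pi_U$ is lower semicontinuous, and $\mathcal N_U$ is closed and invariant. Let $E$ be a shift-invariant event with $\mathbb P_x(E)\ge\epsilon_0>0$ on $U$. Then $\mathbb P_x(E)\ge\epsilon_0\pi_U(x)$ for all $x$. Moreover, a.s. on the complement of $E$, all limit points of $x(t)$ lie in $\mathcal N_U$.*

**Proof.** Semicontinuity follows from the continuity of the flow and Fatou's lemma. Invariance follows from $\mathbb E_x\pi_U(x(t))\le\pi_U(x)$. The inequality is the strong Markov property at the hitting times of compact sets increasing to $U$. Finally, by Lévy's 0–1 law, $\mathbb P_{x(t)}(E)\to0$ a.s. on the complement of $E$, so that $\pi_U(x(t))\to0$ there. ∎

By Lemma 6 there is a neighborhood $U_0$ of $\mathcal C$ from which consensus has probability at least $1/2$. From now on $\mathcal N=\mathcal N_{U_0}$.

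**Lemma 8.** *Suppose that $n$ is odd or $\chi_{\rm in}<0$. From every initial condition, $x(t)$ converges a.s. to $\mathcal C$ or to a balanced $\mathcal B_\sigma$. There is $\epsilon>0$ such that, in the second case, $w(t)<e^{-4\epsilon t}$ for all large $t$.*

**Proof.** If $n$ is odd, $\mathcal N$ is empty by Lemma 4, and Lemma 7 gives the claim.

Let $n$ be even. Take $\theta,\gamma$ from (6), put $\epsilon=\gamma/(10\theta)$, and fix a small $r_0>0$. Let $E$ be the event that either $x(t)\to\mathcal C$ or, for some balanced $\sigma$,

$$\limsup_{t\to\infty} t^{-1}\log w(t)<-4\epsilon\quad\text{and}\quad|z(t)|<r_0\ \text{for all large }t.$$

We show that $\mathbb P_x(E)$ is bounded below near each balanced $\mathcal B_\sigma$.

The compact set $\mathcal K=\{w=0,\ |z|=r_0\}$ does not meet $\mathcal N$. Otherwise item 1 of Lemma 4, applied to $\mathcal N\cap\{w=0\}$, would give a consensus point in $\mathcal N$. By Lemma 7, consensus has probability at least some $\epsilon_1>0$ from a neighborhood of $\mathcal K$.

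Start close to $\mathcal B_\sigma$, and let $\tau$ be the first time at which $w$ or $|z|$ equals $r_0$. By (6), with probability at least $1/2$ we have $e^{\gamma t}Y(t)\le2Y(0)$ for all $t\le\tau$. On this event, either $\tau=\infty$ and $E$ holds, or $|z(\tau)|=r_0$ and $w(\tau)\le Cw(0)$. In the latter case $x(\tau)$ is in the neighborhood of $\mathcal K$, provided $w(0)$ is small enough. Hence $\mathbb P_x(E)\ge\epsilon_1/2$.

So $\mathbb P_x(E)$ is bounded below on a neighborhood $U$ of $\mathcal C$ and of all balanced $\mathcal B_\sigma$. By Lemma 4, $\mathcal N_U$ is empty, and by Lemma 7, $E$ holds a.s. To finish, let $r_0\to0$ along a sequence, and recall that there are finitely many $\sigma$. ∎

The next lemma includes the critical case $\chi_{\rm out}=0$. It uses the stable manifold theorem for stochastic flows ([14]; [15, Chs. III and V]), applied to a Dirac mass:

*If a smooth stochastic flow $\varphi_t$ on a compact manifold fixes a point $\xi^*$, then a.s. the set*

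$$\{\xi:\ \limsup_{k\to\infty}k^{-1}\log\operatorname{dist}(\varphi_k\xi,\xi^*)<0\}$$

*is an immersed $C^1$ submanifold, whose dimension is the number of negative Lyapunov exponents at $\xi^*$.*

**Lemma 9.** *If $\chi_{\rm in}<0\le\chi_{\rm out}$, then from almost every initial condition convergence to a balanced $\mathcal B_\sigma$ has probability 0.*

**Proof.** We first show that such convergence must be exponential. Fix a small $r_0$. By Lemma 8 it is enough to consider the events

$$E_T=\{w(s)<e^{-4\epsilon s}\text{ and }|z(s)|<r_0\text{ for all }s\ge T\}.$$

Suppose that at a large time $t\ge T$ these inequalities have not yet failed, and $|z(t)|\ge e^{-\epsilon t}$. Let $\tau$ be the first later time at which they fail or $|z|=e^{-2\epsilon t}$. For $t\le s<\tau$ we have $w/|z|\le e^{-2\epsilon s}$. Since $\chi_{\rm out}\ge0$, Lemma 5 and (2) give

$$\mathcal L\log|z|\ge-C|z|-Ce^{-2\epsilon s},\qquad\mathcal L|z|\ge|z|/4.$$

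The second inequality implies $\tau<\infty$ a.s. Together they show that $g=\log|z|+4C|z|$ has drift at least $-Ce^{-2\epsilon s}$. Hence $\mathbb E[g(\tau)\mid\mathcal F_t]\ge-\epsilon t-O(1)$, where $\mathcal F_t$ is the past at time $t$.

Now $g$ is bounded above, and $g\le-2\epsilon t+O(1)$ when $|z|=e^{-2\epsilon t}$. For large $t$ this exit therefore has conditional probability at most $2/3$, so that $\mathbb P(E_T\mid\mathcal F_t)\le2/3$. But $\mathbb P(E_T\mid\mathcal F_t)\to1$ a.s. on $E_T$. Consequently, a.s. on $E_T$, we have $r(k)\le2e^{-\epsilon k}$ for all large integers $k$.

Next we pass to a frame moving with the first token. Let $R(t)$ be the orthogonal matrix solving

$$dR=\big(d\Omega+\tfrac12\,d\Omega\,d\Omega\big)R,\qquad d\Omega=dM_1\,x_1^T-x_1\,dM_1^T,\qquad R(0)e_1=x_1(0).$$

Then $R(t)e_1=x_1(t)$. Put $\xi_i=R^Tx_i$ and $dN_i=R^TdM_i$. By rotation invariance $dN_i\,dN_j^T=G_{ij}(\xi)I\,dt$, and Itô's formula gives

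$$d\xi_i=(I-\xi_i\xi_i^T)\,dN_i-(dN_1\,e_1^T-e_1\,dN_1^T)\,\xi_i+b_i(\xi)\,dt$$

with smooth $b_i$. Realizing the $N_i$ as in Section 2, we obtain a smooth stochastic flow on the compact manifold $\{\xi_1=e_1\}$. Under this flow the process $r(t)$ has the same law as under (1). The set $\mathcal B_\sigma$ becomes a single fixed point $\xi^*$.

The submanifold $\{w=0\}$ is invariant, and on it $\mathcal L\log|z|\to\chi_{\rm out}/2$ as $z\to0$. Hence, for a nonzero solution of the linearized equation tangent to this submanifold, the logarithm of the norm has constant drift $\chi_{\rm out}/2$ and bounded quadratic variation rate. So $\xi^*$ has the Lyapunov exponent $\chi_{\rm out}/2\ge0$, and its stable manifold a.s. has zero volume.

By Fubini's theorem, exponential convergence has probability 0 from almost every $\xi$. By rotation invariance the same holds from almost every $x$. ∎

**Proof of Theorem 1.** In case (I), $a=\tanh^2\beta$ and $\kappa=0$. Hence

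$$\chi_{\rm in}=-(d-1)\tanh^2\beta<0,\qquad\chi_{\rm out}=\frac{d-2-\cosh2\beta}{\cosh^2\beta}.$$

Item 1 is Lemma 8, item 2 is Lemma 6, and item 3 follows from Lemmas 8 and 9. ∎

**Remark 2.** The exceptional set in item 3 is not empty. A configuration made of $n/2$ antipodal pairs keeps this form forever, by the symmetry used in Lemma 3.

**Remark 3.** By Lemma 5, whenever consensus is reached, initially distinct tokens satisfy $t^{-1}\log|x_i-x_j|\to-(d-1)/2$ a.s. This rate depends on neither $n$ nor $\beta$.

## 5 Self-attention with Gaussian queries and keys

In case (I) a large $\beta$ produces multistability in any dimension. This is no longer so under the standard initialization.

**Theorem 2.** *Consider (1) in case (G).*

1. *If $n$ is odd, $x(t)\to\mathcal C$ a.s. from every initial condition.*
2. *If $n$ is even and $d\le3$, then $\mathcal C$ and all balanced $\mathcal B_\sigma$ are asymptotically stable in probability, and every solution converges a.s. to one of them.*
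3. *If $n$ is even, $d\ge4$ and $\chi_{\rm in}\ne0$, then $x(t)\to\mathcal C$ a.s. from almost every initial condition.*

*For given $d$ and $p$, the values of $\beta$ with $\chi_{\rm in}=0$ form a discrete set.*

We begin with the sign of $\chi_{\rm out}$.

**Lemma 10.** *In case (G), $\chi_{\rm out}<0$ for $d\le3$ and $\chi_{\rm out}>0$ for $d\ge4$.*

**Proof.** Since $\chi_{\rm out}=(d-3)(1+\kappa-a)-2a$ and $0<a<1$, it is enough to prove $1+\kappa>3a$. Given $K$, the entries $B_{11},B_{21}$ are independent centered Gaussians with standard deviation $s=\beta|Ke_1|$. We prove the inequality conditionally on $K$. Then $a=\mathbb Ef(\zeta)^2$ and $\kappa=\mathbb Ef'(\zeta)^2$, where $f(y)=\tanh(sy)$ and $\zeta$ is standard Gaussian.

Let $f_k$ be the coefficients of $f$ in the orthonormal Hermite basis. They vanish for even $k$, so

$$3a-\kappa=\sum_k(3-k)f_k^2\le2f_1^2.$$

This settles the case $f_1^2<1/2$.

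Suppose $f_1^2\ge1/2$. From $f'=s(1-f^2)$ and Gaussian integration by parts,

$$f_1=\mathbb E[\zeta f]=s(1-a),\qquad\kappa=s\big(f_1-\tfrac13\mathbb E[\zeta f^3]\big)>\tfrac23sf_1.$$

Therefore $1+\kappa-3a>f_1(3/s+2s/3)-2\ge2\sqrt2f_1-2\ge0$. ∎

Unlike in case (I), $\chi_{\rm in}$ can be positive. In fact $\kappa-a>0$ by the same expansion, so $\chi_{\rm in}>0$ for all large $d$. Lemma 8 then does not apply, and we have to examine $\mathcal N$.

Let $g,g'$ be standard Gaussian vectors in $\mathbb R^p$ with correlation $c$, independent of $K$. Expanding in Hermite polynomials for fixed $K$, as in [18], we get

$$F_x(c):=\mathbb E\langle m(\beta K^Tg),m(\beta K^Tg')\rangle=\sum_{k\ge0}\alpha_k(x)c^k,\qquad\alpha_k\ge0.$$

Then $G_{ij}=F_x(\langle x_i,x_j\rangle)$. The derivative $F_x'(c)$ is the same expectation with both functions replaced by their Jacobians, so it is jointly continuous in $x$ and $c\in[-1,1]$. If $x\notin\mathcal C$, the map $g\mapsto m(\beta K^Tg)$ is a.s. bounded and nonconstant. It is thus not a polynomial, and infinitely many $\alpha_k$ are positive.

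Define

$$h(x)=(d-3)F_x'(1)-(d-1)F_x(1).$$

On a balanced $\mathcal B_\sigma$ we have $F_x(1)=a$ and $F_x'(1)=\kappa$, so $h=\chi_{\rm in}$ there.

**Lemma 11.** *Suppose $\chi_{\rm in}>0$, so that $d\ge4$. Every $x\in\mathcal N$ contains an antipodal pair and has an odd $F_x$. Moreover, $\int h\,d\mu>0$ for every stationary probability measure $\mu$ on $\mathcal N$.*

**Proof.** Suppose that $x\in\mathcal N$ has $\ell\ge2$ distinct tokens, no two of them antipodal. Let $\mathcal S$ be the set of configurations with the same coincidences and no antipodal pair. It is a connected open subset of an invariant copy of $(\mathbb S^{d-1})^\ell$, because the removed sets have codimension $d-1\ge2$.

On $\mathcal S$, the entrywise $k$-th powers of the $\ell\times\ell$ Gram matrix are positive semidefinite and tend to $I$. Hence the corresponding matrix $(G_{ij})$ is positive definite, and $\Gamma$ is positive on any function with nonzero gradient along $\mathcal S$.

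If $\mathcal N\cap\mathcal S$ had a boundary point in $\mathcal S$, we could take a nearby $y\in\mathcal S\setminus\mathcal N$ and maximize $-|\cdot-y|^2$ over $\mathcal N\cap\overline{\mathcal S}$. This would contradict Lemma 2. So $\mathcal N\supset\overline{\mathcal S}\supset\mathcal C$, which is impossible. Every point of $\mathcal N$ therefore has an antipodal pair.

Where $x_i+x_j=0$, the total quadratic variation rate of the vector $x_i+x_j$ is $2(d-1)(F_x(1)+F_x(-1))$. By the occupation times formula, a continuous semimartingale accumulates no quadratic variation while it equals 0. Along a solution in $\mathcal N$ we thus have $F_{x(t)}(1)+F_{x(t)}(-1)=0$ for almost all $t$, and by continuity for $t=0$. So $\alpha_k=0$ on $\mathcal N$ for all even $k$.

For the last claim we may take $\mu$ ergodic. If it is concentrated on collinear configurations, these are balanced by Lemma 3 applied to the support of $\mu$, and $\int h\,d\mu=\chi_{\rm in}>0$. Otherwise some $c=\langle x_i,x_j\rangle$ satisfies $c^2<1$ with positive $\mu$-probability. Adding (3) for $s=1$ and $s=-1$, we find on $\mathcal N$

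$$\begin{aligned}\mathcal L\log(1-c^2)&=\sum_{k\text{ odd}}\alpha_k\big[2(d-3)(c^2+c^4+\dots+c^{k-1})-2\big]\\&\le h-(d-3)(1-c^2)\big(F_x'(1)-F_x(1)\big).\end{aligned}$$

The drift and the quadratic variation rate are bounded, since on $\mathcal N$ we have $\rho\le F_x'(1)$ for both signs. If the last line had negative $\mu$-mean, the ergodic theorem would give $1-c(t)^2\to0$ a.s., contradicting stationarity. Finally, $F_x'(1)>F_x(1)$ on $\mathcal N$, because $F_x$ is odd and not linear. Hence $\int h\,d\mu>0$. ∎

**Lemma 12.** *If $\chi_{\rm in}>0$ and $x(0)$ has no antipodal pair, then $x(t)\to\mathcal C$ a.s.*

**Proof.** Let $0<\theta<1/2$, $D_{ij}=|x_i+x_j|^2$ and $\Phi=\sum_{i<j}D_{ij}^{-\theta}$. By (2) and (3),

$$\mathcal LD_{ij}^{-\theta}\le\theta D_{ij}^{-\theta}\big[(d-1+2\theta)F_x(1)-(d-3-2\theta)\rho_{ij}\big],\tag{7}$$

where, with $c=\langle x_i,x_j\rangle$,

$$\rho_{ij}=\frac{F_x(1)+F_x(c)}{1+c}\ge\frac{F_x(c)-F_x(-1)}{1+c}.\tag{8}$$

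The bracket in (7) is at most $d$, so $\Phi$ stays finite. The process $\Phi\exp(-\int_0^t\mathcal L\Phi/\Phi\,ds)$ is a positive local martingale, hence a.s. bounded. Since $\Phi\ge4^{-\theta}$, the integral $\int_0^t\mathcal L\Phi/\Phi\,ds$ is a.s. bounded below.

On the event that consensus fails, $x(t)\to\mathcal N$ by Lemma 7, and so $\Phi\to\infty$ by Lemma 11. Pairs with $D_{ij}$ above any fixed level then make up a vanishing fraction of $\Phi$. For the other pairs, (8) gives $\rho_{ij}\ge F_x'(1)-o(1)$ as $x\to\mathcal N$ and $D_{ij}\to0$, because $F_x'$ is jointly continuous and is even on $\mathcal N$. Thus

$$\mathcal L\Phi/\Phi\le\theta\big(-h+C\theta+o(1)\big)\qquad(t\to\infty),$$

with $C$ independent of $\theta$. Letting $\theta\to0$ along a sequence, we get

$$\limsup_{t\to\infty}\frac1t\int_0^th(x(s))\,ds\le0.$$

For a Feller process on a compact space, a.s. every weak limit of the occupation measures $t^{-1}\int_0^t\delta_{x(s)}ds$ is stationary [13]. On our event such a limit is supported on $\mathcal N$ and gives $h$ a nonpositive mean. This contradicts Lemma 11, so the event has probability 0. ∎

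**Proof of Theorem 2.** Item 1 is Lemma 8. For $d\le3$ both exponents are negative, and item 2 follows from Lemmas 6 and 8. For $d\ge4$ we have $\chi_{\rm out}>0$ by Lemma 10. Item 3 then follows from Lemmas 8 and 9 if $\chi_{\rm in}<0$, and from Lemma 12 if $\chi_{\rm in}>0$.

Finally, $\tanh(\beta b)$ is analytic and bounded on $|\arg\beta|<\pi/4$, uniformly in real $b$. Hence $\chi_{\rm in}$ is analytic in $\beta>0$. As $\chi_{\rm in}\sim-2p\beta^2$ for $\beta\to0$, its zeros are isolated. ∎

## 6 Examples

**Example 1.** Take case (I) with $d=10$, for which the threshold is $\beta\approx1.384$. At $\beta=2$, four tokens have four attractors: consensus and the three splits into two pairs. With five tokens only consensus remains. In case (G) the three splits have $\chi_{\rm out}>0$ at every $\beta$.

**Example 2.** For groups of sizes 3 and 2 in case (I) at $\beta=5$, the gains (4) differ by about $8\cdot10^{-5}$. The two groups eventually merge, but they can look stable in a simulation. The next proposition shows that unbalanced splits last for a time exponential in $\beta$.

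**Proposition 1.** *In case (I), let $x(0)$ be any bipartite consensus, with tokens $1$ and $n$ in different groups. For all $\gamma<2$ and $r_0>0$ there is $C$, independent of $\beta$ and $T$, such that*

$$\mathbb P\Big(\max_{t\le T}|x_1+x_n|\ge r_0\Big)\le C(1+T)e^{-\gamma\beta}.$$

**Proof.** We may take $r_0$ small and $\beta$ large. Choose $\theta\in(0,1/2)$ with $2\theta(2-r_0^2/2)\ge\gamma$. Let $\varepsilon=e^{-(2-r_0^2/2)\beta}$ and $D=|x_1+x_n|^2$.

The tokens remain in two clusters. While $D\le r_0^2$ we have $|m_i-x_i|\le2n\varepsilon$, so $H=1+O(\varepsilon)$ and $\sqrt\rho=1+O(\varepsilon/\sqrt D)$, uniformly in $\beta$. At $H=\rho=1$, (2) and (3) give

$$\mathcal LD^\theta=-\theta(1+c)\big(1-\theta(1+c)\big)D^\theta.$$

Hence $\mathcal LD^\theta\le0$ when $D/\varepsilon^2$ exceeds a large constant. Below that level, $\mathcal LD=O(\varepsilon^2)$ and $\Gamma(D)=O(\varepsilon^4)$.

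Let $\Psi=\varepsilon^{2\theta}\phi(D/\varepsilon^2)$, where $\phi\ge0$ is smooth and $\phi(y)=y^\theta$ for $y\ge1$. Then $\mathcal L\Psi\le C\varepsilon^{2\theta}$ while $D\le r_0^2$. Optional stopping at $D=r_0^2$ gives the bound. ∎

## 7 Extensions of the model

The following cases are not covered by our results.

- *The borderline $\chi_{\rm in}=0$ in case (G)*, for even $n$ and $d\ge4$. We expect consensus, since $\chi_{\rm out}>0$, but neither Lemma 9 nor Lemma 12 applies.
- *The exact exceptional set.* When $\chi_{\rm in}<0\le\chi_{\rm out}$, we have not shown that the configurations of Remark 2 are the only ones that can avoid consensus.
- *A fixed anisotropic $Q^TK$.* The gains (4) still differ for unequal groups. They now depend on the axis, so the exponents are no longer given by (5).
- *Causal masks and feedforward blocks.* These can break the symmetry that makes balanced splits invariant.

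## 8 Conclusion

We have determined the infinite-depth behavior of the self-attention model of [6] for any number of tokens. Viewing the two groups of a bipartite consensus as Oja flows shows that only equal groups can stay antipodal under random weights, and they attract exactly when $\cosh2\beta>d-2$. The antipodal phase also depends on the choice $Q^TK=I$. With Gaussian queries and keys and $d\ge4$, almost every input collapses to consensus, at all temperatures outside a discrete set.
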